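\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Rate}{\mathcal{E}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Rates for Agnostic Learning with Proper and Improper\\ Sample Compression Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case excess risk of agnostic sample compression schemes for a fixed hypothesis class under bounded losses. The answer depends on whether the scheme is proper. Every proper scheme of size $k$ has excess risk $O(\sqrt{k/n})$, with no assumption of stability or uniform convergence. In contrast, there are problems with improper schemes of size $k$ on which no learning rule improves on $\sqrt{k\log(n/k)/n}$. For approximate compression the gap is polynomial: if accuracy $\epsilon$ costs size $\epsilon^{-p}$ with $p>1$, the two rates are $(\log(n)/n)^{1/(p+1)}$ and $(\log(n)/n)^{1/(p+2)}$. The proper rates follow from an analogue of Dudley's entropy bound in which compression sizes replace covering numbers. We show that this bound is tight for every sequence of sizes.
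\end{abstract}

\section{Introduction}

A learning rule whose output can be rebuilt from $k$ of its $n$ training examples cannot overfit by much \citep{LW86,FW95}. Suppose the output also comes within $\epsilon$ of the least empirical risk in a class $\H$. Then for any loss with values in $[0,1]$ and any $n\ge ek$, its expected excess risk is at most of order
\begin{equation}\label{eq:classical}
\epsilon+\sqrt{\frac{k\log(n/k)}{n}}
\end{equation}
\citep{GHS05,DMY16}. This bound does not require uniform convergence, which can fail even for learnable problems \citep{SSSS10}. Indeed, \citet{DMY16} showed that every learnable problem has approximate compression schemes.

\citet{HK19} asked whether the logarithm in \eqref{eq:classical} can be removed, as it can for VC classes, and proved that it cannot. They later removed it for \emph{stable} schemes, whose output is unchanged when discarded examples are deleted \citep{HK21}, building on \citet{BHMZ20}. Their lower bound, however, measures excess risk against the best classifier reconstructible from the sample at hand. It embeds a class of VC dimension about $k\log(n/k)$, too large for any scheme of size $k$ to compress. The question therefore remains for compression schemes in the usual sense, which must compete with one fixed class on every sample.

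We show that the answer turns on \emph{properness}, that is, on whether the reconstructed predictors belong to the class. The worst-case rates are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & proper & improper allowed\\
\midrule
exact, size $k$ & $\sqrt{k/n}$ & $\sqrt{k\log(n/k)/n}$\\
exact, size $k$, order-dependent & $\sqrt{k\log(k)/n}$ & $\sqrt{k\log(n)/n}$\\
size $O(\epsilon^{-p})$ at accuracy $\epsilon$, $0<p<1$ & $1/\sqrt n$ & $(\log(n)/n)^{1/(p+2)}$\\
size $O(\epsilon^{-1})$ at accuracy $\epsilon$ & $\log^{3/2}(n)/\sqrt n$ & $(\log(n)/n)^{1/3}$\\
size $O(\epsilon^{-p})$ at accuracy $\epsilon$, $p>1$ & $(\log(n)/n)^{1/(p+1)}$ & $(\log(n)/n)^{1/(p+2)}$\\
\bottomrule
\end{tabular}
\end{center}
In the ranges of $k$ and $n$ stated below, each entry is an upper bound for every scheme of its kind (run at a suitable accuracy). Each is also a lower bound, on some problem, for every rule that uses the predictors available in that problem. The upper bounds in the right column were known, as was the lower bound $\sqrt{k/n}$. Our main result is the upper bound behind the left column (Section~\ref{sec:proper}). For exact proper schemes in binary classification it already follows from VC theory. For general losses no such route is available, and to our knowledge \eqref{eq:classical} was the best general bound. Improper schemes are treated in Section~\ref{sec:improper} and order-dependent schemes in Section~\ref{sec:order}.

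The upper bound is a chaining argument in the tradition of \citet{D78}. Covers generated by running a learner on a sample appear in \citet{HKLM22}. \citet{AHMW26} chain covers obtained from compression to prove uniform convergence under a fat-shattering assumption. Our classes need not have small covers. A minimax argument, of the kind used by \citet{MY16}, gives only one-sided approximations by mixtures, and properness is what allows these to be chained. A separate comparison step confines the quantity $k\log(n/k)$ to a term of order $1/n$. A similar effect was found for empirical risk minimization in stochastic convex optimization by \citet{CLY23}, using convexity.

\section{Proper Compression Schemes}
\label{sec:proper}

We identify a predictor with its loss function. A \emph{learning problem} thus consists of a measurable space $\Z$ and two nonempty sets $\H\subseteq\W$ of measurable functions $\Z\to[0,1]$. The learner outputs a member of $\W$ and competes with $\H$. For a function $f$, a distribution $P$ and a finite nonempty sequence $S$ in $\Z$, let $R(f;P)=\int f\,dP$ and let $\hat R(f;S)$ be the average of $f$ over $S$. Put $R^*(P)=\inf_{h\in\H}R(h;P)$. For a possibly randomized rule $A:\Z^n\to\W$, define
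\[
\Rate(n,A)=\sup_P\ \E_{S\sim P^n}\big[R(A(S);P)-R^*(P)\big].
\]
As usual, we assume that the maps and suprema below are measurable; this is automatic for countable $\Z$. Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants.

A \emph{compression scheme of size} $k\ge1$ is a pair $(\kappa,\rho)$. The map $\kappa$ sends each sequence $S$ to a pair $(T,u)$, where $T$ is a multiset of at most $k$ points, each occurring in $S$, and $u\in\{0,1\}^k$ is side information. The map $\rho$ sends such pairs to $\W$. The scheme is \emph{$\epsilon$-accurate} if
\[
\hat R(\rho(\kappa(S));S)\le\inf_{h\in\H}\hat R(h;S)+\epsilon\qquad\text{for every }S.
\]
It is \emph{exact} if it is $0$-accurate, and \emph{proper} if $\rho$ takes its values in $\H$. Mixtures of members of $\H$ may be added to $\H$ without changing any infimum, so schemes that reconstruct such mixtures count as proper.

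\begin{theorem}\label{thm:exact}
Every exact proper compression scheme $(\kappa,\rho)$ of size $k$ satisfies, for all $n$,
\[
\Rate(n,\rho\circ\kappa)\lesssim\sqrt{\frac kn}.
\]
\end{theorem}

This is optimal. For the class of all binary classifiers on $D$ points and $n\ge D$, every rule $A$ has
\begin{equation}\label{eq:vc}
\Rate(n,A)\gtrsim\sqrt{D/n}
\end{equation}
\citep[Theorem 5.2]{AB99}. That class has an exact proper scheme of size $D$, which keeps the points whose majority label is $1$.

Theorem~\ref{thm:exact} is a special case of a bound for approximate schemes. Given positive integers $k_1\le k_2\le\cdots$, define
\[
\Psi(n)=\sum_{i=1}^\infty\min\left\{2^{-i},\ \sqrt{\frac{i\,k_i}{2^i\,n}}\right\}.
\]
Let $I=I(n)$ be the largest index with $I2^Ik_I\le n$, or $I=1$ if there is none.

\begin{theorem}\label{thm:upper}
Suppose that, for each $i$, $(\kappa_i,\rho_i)$ is a proper $2^{-i}$-accurate scheme of size $k_i$. Then for all $n$,
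\[
\Rate(n,\rho_I\circ\kappa_I)\lesssim\Psi(n).
\]
\end{theorem}

Using one exact scheme for every $i$ gives Theorem~\ref{thm:exact}, since $\sum_i\sqrt{i2^{-i}}<\infty$. The bound cannot be improved for any sequence of sizes, even by abandoning compression.

\begin{theorem}\label{thm:lower}
For any $k_1\le k_2\le\cdots$, there is a problem with $\W=\H$ that has a proper $2^{-i}$-accurate scheme of size $4k_i$ for each $i$, and on which, for all $n$, every rule $A$ satisfies
\[
\Rate(n,A)\gtrsim\Psi(n).
\]
\end{theorem}

If $n\ge2k_1$, the minimum defining $\Psi$ switches branches after $I$, so that
\begin{equation}\label{eq:psi}
\Psi(n)=2^{-I}+\sum_{i=1}^I\sqrt{\frac{i\,k_i}{2^i\,n}}.
\end{equation}
When $k_i\asymp2^{ip}$ we have $2^{-I}\asymp(\log(n)/n)^{1/(p+1)}$, and evaluating the sum gives the following.

\begin{corollary}\label{cor:power}
Fix $p>0$. Among problems with proper $\epsilon$-accurate schemes of size $O(\epsilon^{-p})$ for all $\epsilon\in(0,1)$, the worst-case value of $\inf_A\Rate(n,A)$ is of order
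\[
\frac1{\sqrt n}\quad(p<1),\qquad\frac{\log^{3/2}n}{\sqrt n}\quad(p=1),\qquad\left(\frac{\log n}{n}\right)^{1/(p+1)}\quad(p>1),
\]
with constants independent of $n$.
\end{corollary}

Two examples illustrate the scope of Theorem~\ref{thm:upper}. For $K$-means in the unit ball of a Hilbert space, replacing each center by the average of $\lceil1/\epsilon\rceil$ random points of its cluster raises the expected cost by at most $\epsilon$. This gives proper schemes of size $O(K\log(2K)/\epsilon)$. Up to logarithms, \eqref{eq:classical} then yields the rate $(K/n)^{1/3}$, while Theorem~\ref{thm:upper} recovers the rate $\sqrt{K/n}$ of \citet{FMN16}.

Next, let the predictors be indexed by a compact convex set $\Theta\subset\mathbb R^d$, and assume only that the loss on each example has closed convex sublevel sets in $\Theta$. Uniform convergence can fail here already for a disk, since a convex set can contain any prescribed subset of finitely many boundary points and omit the rest. Round the losses of an empirical risk minimizer up to multiples of $2^{-i}$, and take the lexicographically least point in the intersection of the corresponding sublevel sets. By Helly's theorem, $d$ of these sets determine that point. So we may take $k_i=d(i+1)$, and the excess risk is $O(\sqrt{d/n})$.

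We turn to the proof of Theorem~\ref{thm:upper}. Fix $P$ and omit it from the notation. For a sequence $U$ of length $s$, let $\H_\rho(U)$ be the set of all $\rho(T,u)$ with the points of $T$ taken from $U$. Its members are indexed by a multiset of positions and a bit string. The number of such indices is
\[
2^k\binom{s+k}{k}\le e^{L(s,k)},\qquad\text{where}\quad L(s,k)=k\log\big(2e(1+s/k)\big).
\]
The proof passes through the bias of the least empirical risk,
\[
J_m=R^*-\E_{S\sim P^m}\inf_{h\in\H}\hat R(h;S).
\]
Lemmas~\ref{lem:compare} and~\ref{lem:bias} bound the excess risk by $J_m$. Lemmas~\ref{lem:dominate} and~\ref{lem:max} are then used to bound $J_m$ by chaining. The first lemma combines Lindeberg's method for a smoothed maximum \citep{C05} with multiplicative control of the Hessian, as in \citet{B10}.

\begin{lemma}\label{lem:compare}
Let $X_1,\dots,X_m,Y_1,\dots,Y_m$ be independent centered random vectors in $[-B,B]^N$ with $\Cov(X_t)\succeq2\Cov(Y_t)$ for each $t$. Then for every $a\in\mathbb R^N$,
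\[
\E\max_j\Big(a+\sum_tY_t\Big)_j\le\E\max_j\Big(a+\sum_tX_t\Big)_j+6B\log N.
\]
\end{lemma}

\begin{proof}
Let $\beta=1/(6B)$ and $\Phi(x)=\beta^{-1}\log\sum_je^{\beta x_j}$, so that $\max_jx_j\le\Phi(x)\le\max_jx_j+6B\log N$. The gradient $p(x)$ of $\Phi$ is a probability vector. Its Hessian is $\beta$ times the positive semidefinite quadratic form
\[
Q_x(v)=\min_{c\in\mathbb R}\sum_jp_j(x)(v_j-c)^2.
\]
For $\|v\|_\infty\le B$ and $\theta\in[0,1]$, each ratio $p_j(x+\theta v)/p_j(x)$ lies in $[e^{-1/3},e^{1/3}]$. Taylor's formula therefore gives
\[
\tfrac\beta2e^{-1/3}Q_x(v)\le\Phi(x+v)-\Phi(x)-\langle p(x),v\rangle\le\tfrac\beta2e^{1/3}Q_x(v).
\]
The covariance assumption implies $\E Q_x(X_t)\ge2\E Q_x(Y_t)$. Since $e^{2/3}<2$, we get $\E\Phi(x+Y_t)\le\E\Phi(x+X_t)$ for every $x$. Now replace each $Y_t$ by $X_t$, one at a time.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $(\kappa,\rho)$ be a proper $\epsilon$-accurate scheme of size $k$, let $n\ge18$, and put $m=\lfloor n/18\rfloor$. For $S\sim P^n$ and $\hat h=\rho(\kappa(S))$,
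\[
\E R(\hat h)-R^*\le2\epsilon+J_m+\frac{2+9L(2n,k)}{m}.
\]
\end{lemma}

\begin{proof}
Draw $2n$ independent points $Z_i^+,Z_i^-$ from $P$ and independent uniform signs $\sigma_i$, and let $S=(Z_i^{\sigma_i})_{i\le n}$. Let $\F$ be the set $\H_\rho(\cdot)$ of all $2n$ points. It contains $\hat h$ and does not depend on the signs. Define $a_i,b_i\in\mathbb R^\F$ by $h(Z_i^{\pm})=a_i(h)\mp b_i(h)$. Then
\begin{equation}\label{eq:ghost}
\sum_{i\le18m}\big(\hat h(Z_i^{-\sigma_i})-2\hat h(Z_i^{\sigma_i})\big)\le\max_{h\in\F}\sum_{i\le18m}\big(3\sigma_ib_i(h)-a_i(h)\big).
\end{equation}
Since $n-18m<18$ and $\E\hat R(\hat h;S)\le R^*+\epsilon$, the left side has expectation at least
\[
18m\big(\E R(\hat h)-2R^*-2\epsilon\big)-36.
\]

For the right side, condition on the $2n$ points and split $\{1,\dots,18m\}$ into blocks $B_1,\dots,B_m$ of size $18$. Independently for each $t$, let $V_t$ be a uniform choice among the $36$ points $Z_i^\pm$ with $i\in B_t$. Set
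\[
Y_t=3\sum_{i\in B_t}\sigma_ib_i,\qquad X_t(h)=\sum_{i\in B_t}a_i(h)-18h(V_t).
\]
Both vectors are centered, with coordinates in $[-27,27]$. Given the pair $i$ from which $V_t$ is chosen, $X_t$ has covariance $18^2b_ib_i^\top$. Hence
\[
\Cov(X_t)\succeq18\sum_{i\in B_t}b_ib_i^\top=2\Cov(Y_t).
\]
Apply Lemma~\ref{lem:compare} with $a=-\sum_{i\le18m}a_i$. Properness gives $\F\subseteq\H$, so the conditional expectation of the right side of \eqref{eq:ghost} is at most
\begin{equation}\label{eq:subsample}
162L(2n,k)-18\,\E_V\inf_{h\in\H}\sum_{t\le m}h(V_t).
\end{equation}
Unconditionally, $(V_1,\dots,V_m)\sim P^m$. Thus \eqref{eq:subsample} has expectation $162L(2n,k)-18m(R^*-J_m)$. Dividing by $18m$ completes the proof.
\end{proof}

The next lemma is where we use accuracy on \emph{every} sample. Write $f_+=\max\{f,0\}$.

\begin{lemma}\label{lem:dominate}
Let $(\kappa,\rho)$ be an $\epsilon$-accurate scheme of size $k$, and let $U\sim P^s$. For each $h\in\H$ there is a convex combination $g$ of members of $\H_\rho(U)$, determined by $h$ and $U$, with
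\[
\E R\big((g-h)_+\big)\le\epsilon+\sqrt{8L(2s,k)/s}.
\]
\end{lemma}

\begin{proof}
Any rational probability vector $w$ gives the frequencies of a sequence formed by repeating the points $U_j$. Compressing that sequence yields $f\in\H_\rho(U)$ with $\sum_jw_j(f(U_j)-h(U_j))\le\epsilon$. As $\H_\rho(U)$ is finite, the same holds for all probability vectors $w$. By the minimax theorem, some convex combination $g$ has $g(U_j)\le h(U_j)+\epsilon$ for all $j$.

So $\phi_g=(g-h-\epsilon)_+$ vanishes on $U$. Let $U'$ be an independent copy of $U$, and let $G$ be the convex hull of $\H_\rho(U,U')$. The set $G$ is unchanged when $U_j$ and $U_j'$ are swapped. With independent uniform signs $\sigma_j$,
\begin{align*}
s\,\E R(\phi_g)&\le\E\sup_{f\in G}\sum_j\big(\phi_f(U_j')-\phi_f(U_j)\big)\le2\,\E\sup_{f\in G}\sum_j\sigma_j\phi_f(U_j)\\
&\le2\,\E\max_{f\in\H_\rho(U,U')}\sum_j\sigma_jf(U_j)\le2\sqrt{2sL(2s,k)}.
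\end{align*}
The third inequality is the contraction lemma for the $1$-Lipschitz maps $x\mapsto(x-h(U_j)-\epsilon)_+$, followed by linearity. The fourth is Massart's bound $\E\max_{v\in V}\langle\sigma,v\rangle\le\sqrt{2s\log|V|}$ for $V\subseteq[-1,1]^s$ \citep[Lemmas 26.8 and 26.9]{SB14}. Finally, $(g-h)_+\le\phi_g+\epsilon$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $S\sim P^m$ and $0<\lambda\le1$. Consider an indexed family of at most $e^L$ functions $f:\Z\to[-1,1]$, each determined by the entries of $S$ at its own fixed set of at most $L$ positions. Then
\[
\E\max_f\Big[\hat R(f;S)-(1-\lambda)R(f)-2\lambda R(f_+)\Big]\le\frac{3L}{\lambda m}.
\]
\end{lemma}

\begin{proof}
The bracket equals $\Delta_f=\hat R(f;S)-R(f)-\lambda R(|f|)$. For fixed $f$ and $Z\sim P$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\E e^{\lambda f(Z)}\le\exp(\lambda R(f)+\lambda^2R(|f|))$. Condition on the entries that determine $f$. Each of them contributes a factor of at most $e^2$ to $\E e^{\lambda m\Delta_f}$, and each other entry a factor of at most $1$. Hence $\E\sum_fe^{\lambda m\Delta_f}\le e^{3L}$, and Jensen's inequality gives the claim.
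\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n<18$ or $n<2k_1$, then $\Psi(n)\ge1/6$ and there is nothing to prove. Otherwise \eqref{eq:psi} holds and $m=\lfloor n/18\rfloor\ge n/36$. Put $L_I=L(2n,k_I)$. The function $x\mapsto\log(2e(1+2x))/x$ is decreasing and $n/k_I\ge I2^I$, so
\begin{equation}\label{eq:top}
L_I/m\lesssim2^{-I}.
\end{equation}
By Lemma~\ref{lem:bias}, it now suffices to show that $J_m\lesssim\Psi(n)$.

Draw $S\sim P^m$. Independently, draw samples $U_1,\dots,U_{I-1}$ from $P$, where $U_i$ has size $8^ik_i$. For $1\le i<I$ put $L_i=5ik_i$, which is at least $L(2\cdot8^ik_i,k_i)$. Let $g_{i,h}$ be the mixture given by Lemma~\ref{lem:dominate} for $h$, the $i$th scheme and $U_i$. Fix any $h_0\in\H$ and let $g_{0,h}=h_0$ for all $h$. Since $\sqrt{40i/8^i}\le5\cdot2^{-i}$, every $h\in\H$ satisfies
\begin{equation}\label{eq:onesided}
\E R\big((g_{i,h}-h)_+\big)\le6\cdot2^{-i}\qquad(0\le i<I).
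\end{equation}

We build a random chain from the output of the scheme down to $h_0$. Let $h_I=\rho_I(\kappa_I(S))$. For $i=I,\dots,1$, draw $h_{i-1}$ according to the weights of the mixture $g_{i-1,h_i}$, using fresh randomness. Define
\[
f_i=g_{i-1,h_i}-h_i,\qquad r_i=\E R(h_i)-R^*,\qquad\hat r_i=\E\hat R(h_i;S)-R^*.
\]
Then $\E R(f_i)=r_{i-1}-r_i$ and $\E\hat R(f_i;S)=\hat r_{i-1}-\hat r_i$. Moreover, $h_i$ is independent of the map $h\mapsto g_{i-1,h}$, so \eqref{eq:onesided} gives $\E R((f_i)_+)\le12\cdot2^{-i}$.

Condition on $U_1,\dots,U_{I-1}$. For $i<I$, the function $f_i$ lies in the fixed family $\{g_{i-1,h}-h:h\in\H_{\rho_i}(U_i)\}$, which has at most $e^{L_i}$ members. The function $f_I$ lies in the corresponding family with $h\in\H_{\rho_I}(S)$. That family has at most $e^{L_I}$ indices, and each member is determined by at most $k_I\le L_I$ entries of $S$. For any $\lambda_i\in(0,1]$, Lemma~\ref{lem:max} therefore yields
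\begin{equation}\label{eq:link}
\hat r_{i-1}-\hat r_i\le(1-\lambda_i)(r_{i-1}-r_i)+24\lambda_i2^{-i}+\frac{3L_i}{\lambda_im}\qquad(1\le i\le I).
\end{equation}

Take $\lambda_i=\sqrt{i2^ik_i/n}$ for $i<I$, and $\lambda_I=1$. This sequence is nondecreasing. By properness every $h_i$ lies in $\H$, so every $r_i$ is nonnegative. Summation by parts then gives
\[
\sum_{i=1}^I(1-\lambda_i)(r_{i-1}-r_i)=(1-\lambda_1)r_0-\sum_{i=1}^{I-1}(\lambda_{i+1}-\lambda_i)r_i\le r_0.
\]
Since $h_0$ is fixed, $\hat r_0=r_0$. Since the $I$th scheme is $2^{-I}$-accurate, $J_m\le2^{-I}-\hat r_I$. Summing \eqref{eq:link} and using \eqref{eq:top}, we conclude that
\[
J_m\le2^{-I}+\sum_{i=1}^I\Big(24\lambda_i2^{-i}+\frac{3L_i}{\lambda_im}\Big)\lesssim2^{-I}+\sum_{i=1}^{I-1}\sqrt{\frac{i\,k_i}{2^i\,n}}\le\Psi(n).\qedhere
\]
\end{proof}

The bounds of Theorems~\ref{thm:exact} and~\ref{thm:upper} also hold with probability $1-\delta$, after adding $O(\sqrt{\log(2/\delta)/n})$. To see this, apply McDiarmid's inequality to four quantities in the proof of Lemma~\ref{lem:bias}: the empirical risk of a fixed near-optimal $h\in\H$; the sum of the $\hat h(Z_i^{-\sigma_i})$, given $S$; the right side of \eqref{eq:ghost}, as a function of the signs; and \eqref{eq:subsample}, as a function of the $2n$ points.

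The lower bound runs one hard problem at each scale, all on the same sample. Each is compressed in the spirit of the realizable lower bound of \citet{FW95}, by letting a kept example point to its neighbor.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda=\{i_1<i_2<\cdots\}$, where $i_1=1$ and $i_{r+1}$ is the least index, if any, with $k_{i_{r+1}}\ge2k_{i_r}$. For $i\in\Lambda$, let $q_i=2^{i+3}$ and $\Z_i=\{1,\dots,k_i\}\times\mathbb Z_{q_i}$, viewed as $k_i$ cyclic rows. Let $\H_i$ consist of the functions
\[
f_a(t,x)=\ind[x=a_t],\qquad a\in\mathbb Z_{q_i}^{k_i},
\]
together with their average, the constant $1/q_i$. Let $\Z=\prod_{i\in\Lambda}\Z_i$, and let $\H=\W$ consist of all functions
\[
h(z)=1-\prod_{i\in\Lambda}\big(1-f_i(z_i)\big),\qquad f_i\in\H_i.
\]

We first give a $2^{-j}$-accurate scheme. Given $S$, minimize the empirical risk with the product truncated to $i\le j$. The minimum is at most $\inf_{h\in\H}\hat R(h;S)$. By multilinearity it is attained with each $f_i$ of the form $f_a$. Setting $f_i=1/q_i$ for $i>j$ then gives a member of $\H$, and raises the loss by at most $\sum_{i>j}1/q_i\le2^{-j}$.

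To encode the minimizer, consider a level $i\le j$ and a row $t$ met by the $i$th coordinates of $S$. We may assume that $(t,a_t-1)$ is among these coordinates. This is automatic if the whole row occurs. Otherwise, move $a_t$ to an absent position that follows a present one, which raises no loss on $S$. Keep one example with this coordinate, tagged by $i$. In rows not met by $S$, set $a_t=0$. The $r$th largest level in $\Lambda\cap\{1,\dots,j\}$ contributes at most $2^{1-r}k_j$ examples, for a total of at most $2k_j$. List them in lexicographic order and write each tag as its rank $r$ in unary. This takes at most $\sum_rr2^{1-r}k_j=4k_j$ bits.

For the lower bound, let $\eta_i=\min\{1,\sqrt{i2^ik_i/n}\}$, so that the $i$th term of $\Psi(n)$ is $2^{-i}\eta_i$. Choose independent uniform vectors $a^i\in\mathbb Z_{q_i}^{k_i}$. Under $P_i$, the row $t$ is uniform; within that row, position $a^i_t$ has probability $(1-\eta_i)/q_i$ and the other positions are equally likely. Let $P=\prod_{i\in\Lambda}P_i$. Write $R_i=R(f_i;P_i)$ and $R_i^*=(1-\eta_i)/q_i$. We have $R_i^*\le R_i\le2/q_i$ and $\sum_i2/q_i\le1/4$. Telescoping gives
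\[
R(h;P)-R^*(P)=\prod_{i\in\Lambda}(1-R_i^*)-\prod_{i\in\Lambda}(1-R_i)\ge\frac34\sum_{i\in\Lambda}(R_i-R_i^*).
\]
If $f_i=f_{\hat a}$, then $R_i-R_i^*$ is at least $\eta_i/q_i$ times the fraction of rows with $\hat a_t\ne a^i_t$. Choosing the constant function has the same expected effect as choosing $\hat a$ uniformly at random.

Fix $i$ and $t$, and condition on all parameters except $a^i_t$. Compare the law of the sample with the law obtained by making this row uniform. Bounding the divergence within the row by $\chi^2$, their Kullback--Leibler divergence is at most
\[
\frac n{k_i}\cdot\frac{\eta_i^2}{q_i-1}\le\frac i7.
\]
By Fano's inequality, any estimate of $a^i_t$ is wrong with probability at least $1-(i/7+\log2)/\log q_i\ge2/3$. Averaged over the parameters, every rule thus has expected excess risk at least
\[
\frac12\sum_{i\in\Lambda}\frac{\eta_i}{q_i}=\frac1{16}\sum_{i\in\Lambda}2^{-i}\eta_i.
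\]
Finally, suppose $i$ is the largest element of $\Lambda$ not exceeding $i+l$, where $l\ge0$. Then $k_{i+l}<2k_i$, so
\[
2^{-(i+l)}\eta_{i+l}\le\sqrt{2(l+1)2^{-l}}\;2^{-i}\eta_i.
\]
The square root is summable in $l$, and hence $\Psi(n)\lesssim\sum_{i\in\Lambda}2^{-i}\eta_i$.
\end{proof}

\section{Improper Compression Schemes}
\label{sec:improper}

Properness entered the proof of Theorem~\ref{thm:upper} twice: in \eqref{eq:subsample}, and in the inequalities $r_i\ge0$. We now show that without it \eqref{eq:classical} is the correct rate. Unlike the lower bound of \citet{HK19}, the next result concerns a fixed class that the scheme compresses exactly. The loss is real-valued, and the learner may output any member of a set $\W$ that contains $\H$ and all reconstructions. Here and below, $c$ is a sufficiently large numerical constant.

\begin{theorem}\label{thm:improper}
For any $k\ge40$ and $n\ge ck$, there is a finite problem with an exact compression scheme of size $k$, using no side information, on which every rule $A$ satisfies
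\[
\Rate(n,A)\gtrsim\sqrt{\frac{k\log(n/k)}{n}}.
\]
\end{theorem}

The same construction separates improper from proper approximate schemes by a power of $n$.

\begin{corollary}\label{cor:improper}
Fix $p>0$. Among problems with $\epsilon$-accurate schemes of size $O(\epsilon^{-p})$ for all $\epsilon\in(0,1)$, the worst-case value of $\inf_A\Rate(n,A)$ is of order $(\log(n)/n)^{1/(p+2)}$ as $n\to\infty$.
\end{corollary}

The proof borrows from \citet{HK19} the idea that the choice of $k$ examples can carry about $k\log(n/k)$ bits. The difficulty is that the scheme must now succeed on every sample, including those with few distinct points.

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Set
\[
d=1000n,\qquad\nu=d/k,\qquad D=\lfloor(k/8)\log_2\nu\rfloor,\qquad b=\lceil d/D\rceil,\qquad\gamma=1/\sqrt{3b}.
\]
For large $c$ we have $D\ge(k/8)\log\nu$ and $\nu^{3/4}\le b\le2d/D\le\nu$. Also $\gamma\asymp\sqrt{k\log(n/k)/n}$. Let $\Z=\{1,\dots,d\}\times\{-1,1\}$. For $v\in[-1,1]^d$, let $h_v(x,y)=(1-yv_x)/2$, and let $\H=\{h_v:v\in\{-\gamma,\gamma\}^d\}$.

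Given $S$, let $\mu_x$ be the sum of the labels attached to $x$, divided by $|S|$. Then $\hat R(h_v;S)=(1-\langle\mu,v\rangle)/2$. An exact scheme must therefore produce a vector $v$ with
\begin{equation}\label{eq:goal}
\langle\mu,v\rangle\ge\gamma\|\mu\|_1.
\end{equation}

We first find a small set $V_1$ that always contains such a vector. Let $\chi\in\{-1,1\}^b$ have uniform, four-wise independent coordinates and take at most $(2b)^4$ values. (Take one bit of each value of a random polynomial of degree at most three, over a field of characteristic two and size between $b$ and $2b$.) For $w\in\mathbb R^b$, the variable $\xi=\langle w,\chi\rangle$ has $\E\xi^2=\|w\|_2^2$ and $\E\xi^4\le3\|w\|_2^4$. As in \citet{B97}, H\"older's inequality gives
\[
\E|\xi|\ge\|w\|_2/\sqrt3\ge\gamma\|w\|_1.
\]
Split $\{1,\dots,d\}$ into $D$ blocks of size at most $b$. Let $V_1$ consist of the vectors that, for one common value of $\chi$, agree on each block with an initial segment of $\chi$ or of $-\chi$. Summing the last inequality over blocks shows that some $v\in V_1$ satisfies \eqref{eq:goal}. Furthermore,
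\[
|V_1|\le2^D(2b)^4\le\nu^{k/8+5}\le\nu^{k/4}.
\]

Let $s$ be the least integer exceeding $(k-1)/\gamma$. Then $s\ge k\sqrt b\ge k\nu^{3/8}$, so $\binom sk\ge\nu^{3k/8}$. Color the $k$-subsets of $\{1,\dots,d\}$ independently and uniformly with elements of $V_1$. The probability that some $s$-subset has no $k$-subset of some color is at most
\[
2^d\,\nu^{k/4}\exp(-\nu^{k/8})<1,
\]
because $d\log2+(k/4)\log\nu<k\nu\le\nu^{k/8}$. Fix a coloring in which every $s$-subset contains every color.

The scheme has two cases. If $\mu$ has at least $s$ nonzero coordinates, it keeps $k$ examples whose instances form a set with a color satisfying \eqref{eq:goal}, and reconstructs that color. Otherwise $\mu$ has at most $(k-1)/\gamma$ nonzero coordinates. The scheme then keeps the examples $(x,\operatorname{sign}\mu_x)$ for the $k-1$ largest nonzero values of $|\mu_x|$, or for all of them if there are fewer. These examples occur in $S$. It reconstructs the vector with these signs and with zeros elsewhere, which again satisfies \eqref{eq:goal}. The number of kept examples tells the two cases apart. On all other inputs, let $\rho$ use the zero vector.

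Let $V_0$ be the set of vectors in $\{-1,0,1\}^d$ with fewer than $k$ nonzero coordinates, and let $\W=\H\cup\{h_v:v\in V_0\cup V_1\}$. Since $|V_0|\le(2e\nu)^k$, we have $\log|V_0\cup V_1|\le2k\log\nu$.

Choose $\tau\in\{-1,1\}^d$ uniformly, and let $P$ be uniform on the points $(x,\tau_x)$. The excess risk of $h_v$ is $(\gamma-\langle v,\tau\rangle/d)/2$. Let $h_{\hat v}$ be the output of any rule, and let $O$ be the set of observed instances. Then $|O|\le n$ and $O$ is independent of $\tau$. The signs outside $O$ remain uniform given the sample. By Massart's bound,
\[
\E\langle\hat v,\tau\rangle=\E\sum_{x\in O}\hat v_x\tau_x\le\gamma n+\E\max_{v\in V_0\cup V_1}\sum_{x\in O}v_x\tau_x\le\gamma n+\sqrt{4nk\log\nu}.
\]
On the other hand, $\gamma d\ge\sqrt{dD/6}\ge\sqrt{dk\log(\nu)/48}$. Since $d=1000n$, we get
\[
\E\langle\hat v,\tau\rangle\le\big(0.001+\sqrt{0.192}\big)\gamma d\le\gamma d/2.
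\]
The expected excess risk, averaged over $\tau$, is thus at least $\gamma/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:improper}]
The upper bound is \eqref{eq:classical} with $\epsilon=(\log(n)/n)^{1/(p+2)}$. For the lower bound, use the preceding construction with $k=\lceil(n/\log n)^{p/(p+2)}\rceil$. Up to constants depending on $p$, we then have $\gamma\asymp(\log(n)/n)^{1/(p+2)}$ and $k\asymp\gamma^{-p}$. For $\epsilon<\gamma$, the exact scheme has size $O(\epsilon^{-p})$. For $\epsilon\ge\gamma$, a scheme that always returns the same member of $\H$ is $\epsilon$-accurate.
\end{proof}

\section{Order-Dependent Compression Schemes}
\label{sec:order}

In an \emph{order-dependent} scheme of size $k$, the compressed sample is a sequence of at most $k$ points of $S$, arranged as $\kappa$ chooses, and $\rho$ may use the arrangement. There is no further side information. Exactness and properness are defined as before. The known bound for exact schemes of this kind is $\sqrt{k\log(n)/n}$ \citep{GHS05}, and \citet{HK19} showed that it is tight for their sample-dependent benchmark. For proper schemes, the factor $\log n$ falls to $\log k$, the information per example carried by the order itself.

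\begin{theorem}\label{thm:order}
Let $k\ge2$. Every exact proper order-dependent scheme of size $k$ satisfies
\[
\Rate(n,\rho\circ\kappa)\lesssim\sqrt{\frac{k\log k}{n}}.
\]
Conversely, there is a binary classification problem with such a scheme on which, for all $n\ge k\log_2k$, every rule $A$ has $\Rate(n,A)\gtrsim\sqrt{k\log(k)/n}$.
\end{theorem}

The scheme of Theorem~\ref{thm:improper} can also be viewed as order-dependent, and $\log n\le2\max\{\log k,\log(n/k)\}$. The larger of the two lower bounds therefore matches the known upper bound.

\begin{corollary}
Let $k\ge40$ and $n\ge ck\log k$. Among problems with an exact order-dependent scheme of size $k$, proper or not, the worst-case value of $\inf_A\Rate(n,A)$ is of order $\sqrt{k\log(n)/n}$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
A sequence of at most $k$ points is specified by its multiset and $\lceil k\log_2k\rceil$ bits. The upper bound thus follows from Theorem~\ref{thm:exact}.

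For the lower bound, take all binary classifiers on $\{1,\dots,D\}$, where $D=\lfloor\log_2k!\rfloor$. Fix a map from the permutations of $k$ objects onto the subsets of $\{1,\dots,D\}$. Given $S$, let $M$ be the set of instances whose strict majority label is $1$. Its indicator minimizes the empirical risk. If $|M|<k$, keep the examples $(x,1)$ with $x\in M$. Otherwise keep any $k$ of these examples, arranged so that the relative order of their instances is a permutation mapped to $M$. In either case $M$ can be recovered, so the scheme is exact and proper. Since $D\asymp k\log k$ and $D\le k\log_2k$, the claim follows from \eqref{eq:vc}.
\end{proof}

\end{document}
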